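# Superlinear convergence of the adaptive trust region method with Cauchy radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonmonotone adaptive trust region method of Shi and Wang computes its radius from a descent direction. For the steepest descent direction, every step lies on the boundary of the trust region, and their analysis gives linear convergence. We show that the rate is superlinear when the subproblems are solved exactly. On strictly convex quadratics with exact Hessian and condition number at most $\kappa>1$, the worst gradient reduction after $k$ steps, over all dimensions, is $((\frac34+o(1))\ln\kappa/k)^k$ as $k\to\infty$. With exact Lipschitz Hessians, convergence to a nondegenerate minimizer is always Q-superlinear. Either the order is at least $5/3$, or the error is $(a/b)^{k^2+O(k)}$ for two eigenvalues $a<b$ of the Hessian. With BFGS matrices, the method converges R-superlinearly from any start on strongly convex functions with Lipschitz gradient and Hessian. It can nevertheless fail to be Q-superlinear on a quadratic in two variables, even when the matrices converge to the Hessian.

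## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be twice continuously differentiable. We are concerned with the problem
$$\min f(x),\qquad x\in\mathbb R^n. \tag{1}$$
We write $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$. Norms are Euclidean.

**LS.** A line search method moves along one direction at a time. On a strictly convex quadratic with condition number $\kappa$, exact search along $-g_k$ has the Kantorovich rate $(\kappa-1)/(\kappa+1)$, and its iterates typically zigzag [1,7].

**TR.** A trust region method obtains its step from the subproblem
$$\min\left\{m_k(p)=f_k+g_k^Tp+\tfrac12p^TB_kp:\ \|p\|\le\Delta\right\}. \tag{2}$$

Shi and Guo [12] and Shi and Wang [13] link the two approaches. They choose a descent direction $d_k$ and take as the first radius the distance to the minimizer of $m_k$ along $d_k$. For $d_k=-B_k^{-1}g_k$, superlinear convergence is proved in [13] under the Dennis–Moré condition [3]. For $d_k=-g_k$, the method is called TRS, and its first radius is the length of the Cauchy step,
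$$\Delta=\frac{\|g_k\|^3}{g_k^TB_kg_k}. \tag{3}$$
For this choice the analysis of [13] gives R-linear convergence. Later variants change the direction and enlarge the radius [6].

Fast convergence of a trust region method is usually proved by showing that the constraint becomes inactive. This is the route taken in [7] and in the recent general analyses [10,14]. It is not available for TRS, because the radius (3) excludes the Newton step unless $g_k$ is an eigenvector of $B_k$. It is therefore natural to ask: *does TRS inherit the linear rate of steepest descent, whose step length it uses?*

It does not. A boundary solution of (2) applies one step of shifted inverse iteration to the gradient. This turns the gradient towards an eigenvector, where the Cauchy and Newton steps agree. For exact solutions of (2), we prove the following.

- On strictly convex quadratics with the exact Hessian, $\|g_k\|\le(1-\kappa^{-1/k})^k\|g_0\|$. For fixed $\kappa>1$, the worst case over all dimensions is $((\frac34+o(1))\ln\kappa/k)^k$ (Theorem 4.1).
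- With BFGS matrices and a strongly convex function with Lipschitz gradient and Hessian, $\|x_k-x^*\|^{1/k}=O(1/\ln k)$ from any start (Corollary 4.1).
- With exact Lipschitz Hessians, convergence to a nondegenerate minimizer is Q-superlinear. We find the exact rate whenever the order is not at least $5/3$ (Theorem 4.3).
- With BFGS matrices, Q-superlinear convergence can fail on a quadratic even though $B_k$ tends to the Hessian (Theorem 4.4).

We know of no earlier superlinear result for the radius (3). The closest rate is due to Higham [5], who obtains geometrically decaying error ratios by controlling the Levenberg–Marquardt parameter directly. Here that parameter is not controlled, and its decay has to be proved. The monotonicity of Rayleigh quotients under inverse iteration is classical [8]. Turning a bounded sum into a superlinear product is a device used for quasi-Newton methods in [11] and for ball minimization with constant radius in [9]. Section 3 adapts the technique of Byrd and Nocedal [2].

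Section 2 states the method and the basic identity. Section 3 treats global convergence with BFGS matrices. The rates are proved in Section 4, and Section 5 contains some remarks.

## 2. Adaptive trust region method with Cauchy radius

The following assumptions will be used where indicated.

**(A1)** There are $0<L_0\le L$ such that $L_0I\preceq\nabla^2f(x)\preceq LI$ for all $x$.

**(A2)** The point $x^*$ satisfies $g(x^*)=0$, and $A=\nabla^2f(x^*)$ is positive definite.

**(A3)** (A2) holds, and $\|\nabla^2f(x)-A\|=O(\|x-x^*\|)$ as $x\to x^*$.

Under (A2), $\|g(x)\|\asymp\|x-x^*\|$ near $x^*$. Here $\asymp$ means that the ratio lies between two positive constants. The positive constants $c$ and $C$ may change from line to line.

For a positive definite matrix $B$ and a unit vector $z$, put
$$R_B(z)=z^TBz,\qquad \sigma_B(z)=\|Bz-R_B(z)z\|=\min_a\|(B-aI)z\|.$$

**Algorithm 2.1 (TRS [13]).**

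**Step 0.** Choose $\mu,\rho\in(0,1)$, an integer $M\ge0$, a point $x_0$ and a positive definite $B_0$. Set $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise put $z_k=g_k/\|g_k\|$ and $R_k=R_{B_k}(z_k)$. Choose an integer $0\le m(k)\le\min\{k,M\}$ and put $F_k=\max_{0\le j\le m(k)}f_{k-j}$.

**Step 2.** Solve (2) exactly with $\Delta=\rho^i\|g_k\|/R_k$, $i=0,1,\dots$, until the solution $p$ satisfies
$$F_k-f(x_k+p)\ge\mu\,[m_k(0)-m_k(p)]. \tag{4}$$
Denote the accepted step, its radius and its multiplier by $p_k$, $\Delta_k$ and $\lambda_k$.

**Step 3.** Put $x_{k+1}=x_k+p_k$, choose a positive definite $B_{k+1}$, increase $k$ and return to Step 1.

The reference value $F_k$ goes back to [4]. In [13] an indefinite $B_k$ is shifted before the radius is computed. This does not affect our asymptotic results, in which $B_k$ is positive definite for large $k$. With $y_k=g_{k+1}-g_k$, the BFGS choice in Step 3 is
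$$B_{k+1}=B_k-\frac{B_kp_kp_k^TB_k}{p_k^TB_kp_k}+\frac{y_ky_k^T}{y_k^Tp_k}. \tag{5}$$

Our analysis rests on the next lemma.

**Lemma 2.1.** *Let $B$ be positive definite, $\|z\|=1$ and $R=R_B(z)$. There are a unique $t=t(B,z)\ge0$ and a unique unit vector $v=v(B,z)$ such that*
$$Tv=z,\qquad T=B/R+tI. \tag{6}$$
*They depend smoothly on $(B,z)$. For the gradient $g=\gamma z$, $\gamma>0$, the solution of (2) with radius (3) is $p=-\gamma v/R$. Its multiplier is $tR$, and $g+Bp=\gamma tv$. Moreover,*
$$t=v^T(T-I)^2(T+\tfrac12I)v,\qquad 1-\frac{R_B(v)}R=v^T(T-I)^2(T+I)v. \tag{7}$$
*In particular, $t=0$ exactly when $z$ is an eigenvector of $B$, and*
$$t\le1-R_B(v)/R\le2t. \tag{8}$$

**Proof.** The function $\phi(\lambda)=\|(B+\lambda I)^{-1}z\|$ has negative derivative for $\lambda\ge0$ and tends to zero. By the Cauchy–Schwarz inequality, $\phi(0)\ge z^TB^{-1}z\ge1/R$. Hence $\phi(\lambda)=1/R$ has one root $\lambda=tR\ge0$, which is smooth by the implicit function theorem. The relations $(B+\lambda I)p=-g$ and $\|p\|=\gamma/R$ are the optimality conditions for (2).

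Put $\nu_i=v^TT^iv$. By (6),
$$\nu_0=\nu_2=1,\qquad \nu_1=R_B(v)/R+t,\qquad \nu_3=z^TTz=1+t.$$
Expanding the product gives
$$v^T(T-I)^2(T+\alpha I)v=t+(2\alpha-1)(1-\nu_1).$$
The values $\alpha=\frac12$ and $\alpha=1$ give (7). The remaining assertions follow because $T$ is positive definite and $(T-I)v=z-v$. □

By (8), the model gradient can stay large only if the Rayleigh quotient falls by a comparable fraction. We also need some estimates that hold for any multiplier.

**Lemma 2.2.** *Let the spectrum of $B$ lie in $[1/\beta,\beta]$, let $0\le\lambda\le\beta$ and $\|z\|=1$, and let $v$ be the unit vector in the direction of $(B+\lambda I)^{-1}z$. With constants depending only on $\beta$,*
$$\sigma_B(v)\asymp\sigma_B(z),\qquad \|v-z\|\le C\sigma_B(z),\qquad R_B(z)-R_B(v)\ge c\,\sigma_B(z)^2, \tag{9}$$
$$t(B,z)\asymp\sigma_B(z)^2. \tag{10}$$

**Proof.** Put $S=B+\lambda I$ and $R=R_B(z)$. The first relation holds because $S$ and $S^{-1}$ are bounded and commute with every $B-aI$. The identity
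$$z-(R+\lambda)S^{-1}z=S^{-1}(B-RI)z$$
puts $z$ within $C\sigma_B(z)$ of a positive multiple of $v$, which gives the second. With $\nu_i=v^TS^iv$, we have $\nu_1=R_B(v)+\lambda$ and
$$R+\lambda=\nu_3/\nu_2\ge\nu_2/\nu_1=\nu_1+\sigma_B(v)^2/\nu_1,$$
which gives the third. Finally, take $\lambda=tR\le\beta$. The upper bound in (10) follows from (7) and the second relation in (9). The lower bound follows from (8) and the third. □

The function $\sigma_B$ is Lipschitz on the unit sphere. For unit vectors $v,w$, expanding $w^T(B-R_B(v)I)w$ about $v$ gives
$$|R_B(w)-R_B(v)|\le2\sigma_B(v)\|w-v\|+\|B\|\,\|w-v\|^2. \tag{11}$$

The last lemma of this section describes the acceptance test and shows that Step 2 terminates.

**Lemma 2.3.** *Every trial step $p$ satisfies $\|p\|=\Delta$ and $(B_k+\lambda I)p=-g_k$ with $0\le\lambda\le\|g_k\|/\Delta$. If it is rejected, then for some $\theta\in(0,1)$,*
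$$p^T[\nabla^2f(x_k+\theta p)-B_k]p>(1-\mu)\|g_k\|\,\|p\|\ge(1-\mu)R_k\|p\|^2. \tag{12}$$
*If $\nabla^2f\preceq LI$ on the first trust region, then*
$$\Delta_k\ge\|g_k\|\min\left\{\frac1{R_k},\frac{\rho(1-\mu)}L\right\},\qquad f_{k+1}\le F_k-\frac\mu2\Delta_k\|g_k\|. \tag{13}$$

**Proof.** The first assertion holds because $\Delta\le\|g_k\|/R_k\le\|B_k^{-1}g_k\|$. Comparison with $-\Delta z_k$ gives $m_k(0)-m_k(p)\ge\frac12\Delta\|g_k\|$. Since $F_k\ge f_k$, Taylor's theorem and the failure of (4) give (12). Thus a rejected radius exceeds $(1-\mu)\|g_k\|/L$, and (13) follows. □

## 3. Global convergence

The analysis in [13] assumes that $\{B_k\}$ is bounded. For BFGS matrices we derive this bound, together with the accuracy needed in Section 4. Define
$$\epsilon_k=\frac{\|y_k-B_kp_k\|+\|y_k-B_{k+1}p_k\|}{\|p_k\|}. \tag{14}$$
For a secant update such as (5), the second term in the numerator vanishes.

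**Theorem 3.1.** *Assume (A1) and (A3). Suppose that Algorithm 2.1 with the update (5) generates an infinite sequence. Then $x_k\to x^*$, the matrices $B_k$ and $B_k^{-1}$ are bounded, and $\sum\epsilon_k^2<\infty$.*

**Proof.** Following [2], put
$$\tilde B_k=A^{-1/2}B_kA^{-1/2},\quad \tilde p=A^{1/2}p_k,\quad \tilde y=A^{-1/2}y_k,\quad \psi_k=\operatorname{tr}\tilde B_k-\ln\det\tilde B_k.$$
Let $\theta_k=\tilde p^T\tilde B_k\tilde p/\|\tilde p\|^2$ and $\chi_k=\|\tilde B_k\tilde p\|^2/\tilde p^T\tilde B_k\tilde p\ge\theta_k$. Taking the trace and the determinant in (5) gives
$$\psi_{k+1}=\psi_k-w_k+\delta_k, \tag{15}$$
where
$$w_k=(\chi_k-\theta_k)+(\theta_k-1-\ln\theta_k)\ge0,\qquad \delta_k=\frac{\|\tilde y\|^2}{\tilde y^T\tilde p}-1-\ln\frac{\tilde y^T\tilde p}{\|\tilde p\|^2}.$$
By (A1) and (A3),
$$|\delta_k|\le C\min\{1,\ \|x_k-x^*\|+\|x_{k+1}-x^*\|\}.$$
Since $\psi_k\ge\frac12\|\tilde B_k\|$, both $b_k:=1+\max_{j\le k}\|B_j\|$ and $\sum_{j<k}w_j$ are $O(k)$.

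Put $N=M+1$. Call $j$ good if $\theta_j\ge\theta$. We fix $\theta>0$ so small that, for every $k\ge1$, at most $k/(4N)$ indices $j<k$ are not good. Let
$$D_k=\max\{f_j-f(x^*):\ \max(0,k-M)\le j\le k\}.$$
By (13),
$$f_{k+1}-f(x^*)\le D_k-c\|g_k\|^2/b_k,$$
so $D_k$ is nonincreasing. If $k$ is good, then $c\|p_k\|^2\le p_k^TB_kp_k\le-g_k^Tp_k$. Hence $\|p_k\|\le C\|g_k\|$ and $f_{k+1}-f(x^*)\le C\|g_k\|^2$. Combining the two bounds on $f_{k+1}$, we obtain $f_{k+1}-f(x^*)\le e^{-c/b_k}D_k$ for good $k$.

Among the blocks $\{iN,\dots,iN+M\}$ with $l\le i<2l$, at least $l/2$ consist of good indices. Therefore
$$D_{2lN}\le D_{lN}\exp(-cl/b_{2lN}). \tag{16}$$
Since $b_k=O(k)$, (16) gives $D_k\to0$ and $x_k\to x^*$. Then $\delta_k\to0$, so $b_k=o(k)$. Now (16) gives $D_{2lN}/D_{lN}\to0$. Thus $D_k=O(k^{-4})$ and $\sum\|x_k-x^*\|<\infty$.

By (15), $\psi_k$ is bounded and $\sum w_k<\infty$. The first fact bounds $B_k$ and $B_k^{-1}$. Consequently,
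$$\|(\tilde B_k-I)\tilde p\|^2/\|\tilde p\|^2=\theta_k(\chi_k-\theta_k)+(\theta_k-1)^2\le Cw_k.$$
Finally, $\|y_k-Ap_k\|/\|p_k\|$ is summable by (A3). This proves $\sum\epsilon_k^2<\infty$. □

## 4. Convergence rate

### 4.1. Quadratic functions

Let $f$ be a strictly convex quadratic with Hessian $A$, and let $B_k=A$. If the algorithm stops, we set all later gradients equal to zero. Denote by $W_k(\kappa)$ the supremum of $\|g_k\|/\|g_0\|$ over all dimensions, all starting points $x_0\ne x^*$, and all $A$ with condition number at most $\kappa$.

**Theorem 4.1.** *For $\kappa>1$ and $k\ge1$,*
$$W_k(\kappa)\le(1-\kappa^{-1/k})^k\le\min\left\{\frac\kappa{4^k},\ \Big(\frac{\ln\kappa}k\Big)^k\right\}. \tag{17}$$
*Moreover,*
$$\lim_{k\to\infty}k\,W_k(\kappa)^{1/k}=\tfrac34\ln\kappa. \tag{18}$$

In particular, the gradient is reduced by a factor $\varepsilon$ within $\lceil\frac12\log_2(\kappa/\varepsilon)\rceil$ iterations.

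**Proof.** Scale $A$ so that its spectrum lies in $[1,\kappa]$, put $\ell=\ln\kappa$, and assume $g_k\ne0$. By (12), every first trial step is accepted. In the notation of Lemma 2.1,
$$\|g_{j+1}\|=t_j\|g_j\|,\qquad z_{j+1}=T_j^{-1}z_j,\qquad t_j\le d_j:=1-R_{j+1}/R_j.$$
Hence $\prod_{j<k}(1-t_j)\ge R_k/R_0\ge1/\kappa$. The arithmetic–geometric mean inequality gives
$$\Big(\prod_{j<k}t_j\Big)^{1/k}+\Big(\prod_{j<k}(1-t_j)\Big)^{1/k}\le1.$$
This proves the first inequality in (17). The second follows from $1-x\le\min\{1/(4x),-\ln x\}$.

*Upper bound in (18).* Fix $\eta\in(0,1)$ and put $N=\lceil\sqrt k\rceil$. Call $j$ regular if $N\le j<k$ and $R_{j-N}\le(1+\eta)R_{j+1}$. Since
$$\sum_{N\le j<k}\ln(R_{j-N}/R_{j+1})\le(N+1)\ell,$$
only $O(\sqrt k)$ indices are not regular. The constants here depend only on $\kappa$ and $\eta$.

Let $j$ be regular, and split the spectrum of $A$ at $(1+\eta)^2R_j$. On the upper spectral subspace, each of $T_{j-N},\dots,T_j$ is at least $(1+\eta)I$. So the component of $z_{j+1}$ in that subspace has norm at most $(1+\eta)^{-N}$. On the lower subspace $T_j\preceq\xi I$ with $\xi=(1+\eta)^2+\eta$, because $t_j\le d_j\le\eta$. Comparing the two identities in (7), we obtain
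$$t_j\le\theta d_j+C(1+\eta)^{-2N},\qquad \theta=\frac{\xi+1/2}{\xi+1}.$$
For the other indices we use $t_j\le d_j$. Since $\sum_{j<k}d_j\le\ell$,
$$\prod_{j<k}t_j\le\theta^{\,k-O(\sqrt k)}\Big(\frac{\ell+o(1)}k\Big)^k.$$
The upper bound follows because $\theta\to\frac34$ as $\eta\to0$.

*Lower bound in (18).* Take $A=\operatorname{diag}(a_0,\dots,a_k)$ with $a_i=\kappa^{i/k}$, and let the squared components of $g_0$ be $\kappa^{-(k-i)^2/k}$. For $j<k$, the squared components of $z_j$ form a probability distribution on $\{0,\dots,k\}$. They are proportional to
$$\kappa^{-(k-i)^2/k}\prod_{l<j}(a_i+\lambda_l)^{-2}\ \propto\ \exp\big(-\ell X^2-\phi_j(i/k)\big),$$
where
$$X=\frac{i-(k-j)}{\sqrt k},\qquad \phi_j(s)=2\sum_{l<j}\ln(1+\lambda_l\kappa^{-s}).$$
By (8), $\sum_{l<j}\lambda_l\le R_0-R_j\le\kappa$, so $|\phi_j'|\le2\ell\kappa$ on $[0,1]$. Thus $X$ has weights proportional to $\exp(-\ell X^2+O(|X|/\sqrt k))$ on a grid of mesh $k^{-1/2}$. The grid contains $0$ and extends at least $\sqrt k/2$ to one side of it.

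Comparison of these sums with Gaussian integrals shows that $\mathbb EX^4\le C$ and $\operatorname{Var}X\ge c$ for all $j<k$. It also shows that $\operatorname{Var}X\to1/(2\ell)$ uniformly for $k^{2/3}\le j\le k-k^{2/3}$.

Since $a_i=a_{k-j}e^{\ell X/\sqrt k}$, we have $\sigma_A(z_j)^2=O(1/k)$, and so $t_j=O(1/k)$ by (10). The eigenvalues of $T_j$ therefore satisfy
$$\xi_i=a_i/R_j+t_j=1+\ell(X-\mathbb EX)/\sqrt k+O\big((1+X^2)/k\big).$$
They lie in $[1/\kappa,\kappa+1]$, and $|\xi_i-1|\le C(1+|X|)/\sqrt k$. By (6) and (7),
$$t_j=\mathbb E\,\frac{(\xi_i-1)^2(\xi_i+\frac12)}{\xi_i^2}=\frac{3\ell^2}{2k}\operatorname{Var}X+O(k^{-3/2}).$$
For large $k$, it follows that $kt_j\ge c$ for every $j<k$. Also, $kt_j\to\frac34\ell$ uniformly outside $O(k^{2/3})$ indices. Taking geometric means completes the proof. □

### 4.2. R-superlinear convergence

We now allow approximate Hessians. The next theorem does not require the first trial steps to be accepted.

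**Theorem 4.2.** *Assume (A2). Suppose that Algorithm 2.1 generates an infinite sequence converging to $x^*$, that $B_k$ and $B_k^{-1}$ are bounded, and that $\epsilon_k\to0$. Then $\|x_k-x^*\|^{1/k}\to0$. If $\sum\epsilon_k^2<\infty$, then $\|x_k-x^*\|^{1/k}=O(1/\ln k)$.*

**Proof.** The trust regions shrink to $x^*$, so Lemma 2.3 shows that $\lambda_k$ is bounded. Hence Lemma 2.2 applies with a fixed $\beta$. Put $v_k=-p_k/\|p_k\|$. We claim that, for large $k$,
$$R_k-R_{B_k}(v_k)\ge c\lambda_k. \tag{19}$$
If the first trial step is accepted, this follows from (8). Otherwise let $\tilde v=v(B_k,z_k)$. By (12), $\tilde v^T(A-B_k)\tilde v\ge c$. On the other hand, $\epsilon_k\to0$ implies $(A-B_k)v_k\to0$. Therefore $\|\tilde v-v_k\|\ge c$. By (9), both vectors lie within $C\sigma_{B_k}(z_k)$ of $z_k$, so $\sigma_{B_k}(z_k)\ge c$. The third relation in (9) and the bound on $\lambda_k$ now give (19).

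Since $g_{k+1}=-\lambda_kp_k+(y_k-B_kp_k)$, we have
$$\|g_{k+1}\|\le C(\lambda_k+\epsilon_k)\|g_k\|,\qquad \lambda_k\|z_{k+1}-v_k\|\le2\epsilon_k.$$
Also $\|(B_{k+1}-B_k)v_k\|\le\epsilon_k$. For $\lambda_k>0$, these estimates and (19) yield
$$R_{k+1}\le R_k-c\lambda_k+C\epsilon_k/\lambda_k.$$
Distinguish whether or not $\lambda_k$ exceeds a large fixed multiple of $\sqrt{\epsilon_k}$. We find $c_1>0$ and $k_0$ such that, for each $k\ge k_0$, one of the following holds:

- $\|g_{k+1}\|\le C\lambda_k\|g_k\|$ and $R_{k+1}\le R_k-c_1\lambda_k$;
- $\|g_{k+1}\|\le C\sqrt{\epsilon_k}\,\|g_k\|$.

For $\omega>0$, put $\Phi_k=\|g_k\|e^{R_k/(c_1\omega)}$ and $b=\beta/c_1$. In the first case, $\Phi_{k+1}/\Phi_k\le C\lambda_ke^{-\lambda_k/\omega}\le C\omega$. In the second, $\Phi_{k+1}/\Phi_k\le Ce^{b/\omega}\sqrt{\epsilon_k}$. By the arithmetic–geometric mean inequality,
$$\|g_k\|\le\|g_{k_0}\|\,e^{b/\omega}\left[C\Big(\omega+\frac{e^{b/\omega}}{k-k_0}\sum_{j=k_0}^{k-1}\sqrt{\epsilon_j}\Big)\right]^{k-k_0},$$
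where $C$ does not depend on $\omega$.

Letting $k\to\infty$ and then $\omega\to0$ proves the first assertion. If $\sum\epsilon_j^2<\infty$, the mean of the $\sqrt{\epsilon_j}$ is $O(k^{-1/4})$ by Hölder's inequality. The choice $\omega=8b/\ln k$ then proves the second. □

Theorems 3.1 and 4.2 give the following result for the BFGS form of TRS, which is the form tested in [13].

**Corollary 4.1.** *Assume (A1) and (A3). For any $x_0$, any positive definite $B_0$ and any admissible parameters, Algorithm 2.1 with the update (5) either stops at $x^*$ or satisfies $\|x_k-x^*\|^{1/k}=O(1/\ln k)$.*

### 4.3. Q-superlinear convergence

The next theorem applies in particular to $B_k=\nabla^2f(x_k)$.

**Theorem 4.3.** *Assume (A3). Suppose that Algorithm 2.1 generates an infinite sequence converging to $x^*$ and that $\|B_k-A\|=O(\|g_k\|)$. Then the first trial step is accepted for all large $k$, and the convergence is Q-superlinear. More precisely, exactly one of the following holds.*

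*(i) $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^{5/3})$.*

*(ii) There are eigenvalues $a<b$ of $A$ such that, for large $k$,*
$$\lambda_k\asymp\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\asymp\Big(\frac ab\Big)^{2k},\qquad\text{and hence}\qquad\|x_k-x^*\|=\Big(\frac ab\Big)^{k^2+O(k)}.$$

*Suppose further that $A$ has at least two distinct eigenvalues, and let $a_1<a_2$ be the two smallest. Let $u$ have nonzero components in both eigenspaces, and take $B_k=\nabla^2f(x_k)$ and $x_0=x^*+ru$. For all sufficiently small $r>0$, the sequence is infinite and converges to $x^*$, every $\lambda_k$ is positive, and (ii) holds with $(a,b)=(a_1,a_2)$.*

**Proof.** Near $x^*$, the first trial step is accepted by (12). Put
$$\gamma_k=\|g_k\|,\quad \sigma_k=\sigma_A(z_k),\quad \tau_k=t(A,z_k),\quad w_k=v(A,z_k),\quad \bar R_k=R_A(z_k).$$
Then $\tau_k\asymp\sigma_k^2$ by (10). By (A3) and the smoothness in Lemma 2.1,
$$g_{k+1}/\gamma_k=\tau_kw_k+O(\gamma_k),\qquad \lambda_k=\tau_k\bar R_k+O(\gamma_k). \tag{20}$$
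Define $Q_k=\gamma_k/\sigma_k^3\in(0,\infty]$. If $\liminf Q_k>0$, then $\tau_k=O(\gamma_k^{2/3})$, and (20) gives (i).

Suppose that $\liminf Q_k=0$. The error terms in (20) are $O(Q_k\sigma_k\tau_k)$. Hence there is $\delta>0$ such that $Q_k\le\delta$ implies
$$\gamma_{k+1}/\gamma_k\asymp\lambda_k\asymp\tau_k,\qquad \|z_{k+1}-w_k\|\le CQ_k\sigma_k. \tag{21}$$
After decreasing $\delta$, (8), (9) and (11) show that it also implies
$$\sigma_{k+1}\ge c\sigma_k,\qquad \bar R_{k+1}\le\bar R_k-c\tau_k,\qquad Q_{k+1}\le C\tau_kQ_k. \tag{22}$$
If $Q_k,\dots,Q_{k+j-1}\le\delta$, the second inequality bounds $\tau_k+\dots+\tau_{k+j-1}$ by a constant. The third then gives
$$Q_{k+j}\le(C_1/j)^jQ_k\le e^{C_1}Q_k, \tag{23}$$
with $C_1$ independent of $j$ and $k$.

Choose a large $k$ with $Q_k\le\delta e^{-C_1}$, and renumber it as $0$. By induction, (21)–(23) hold from then on, and $\sum\tau_k<\infty$.

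To find the rate, write
$$z_{k+1}=S_kz_k+h_k,\qquad S_k=(A/\bar R_k+\tau_kI)^{-1},\qquad \|h_k\|\le CQ_k.$$
Let $\Pi_k=S_{k-1}\cdots S_0$, so that $\|\Pi_k^{\pm1}\|\le C^k$. By (23), the series
$$\zeta=z_0+\sum_{j\ge0}\Pi_{j+1}^{-1}h_j$$
converges, and
$$\|\zeta-z_0\|\le CQ_0,\qquad z_k=\Pi_k\zeta+O\big((C/k)^k\big). \tag{24}$$
Since $\sigma_k\ge c^k\sigma_0$, the vector $\zeta$ is neither zero nor an eigenvector of $A$. Let $a<b$ be the two smallest eigenvalues in whose eigenspaces it has nonzero components.

On the eigenspace of an eigenvalue $\alpha$, the matrix $\Pi_k$ acts as the scalar
$$\prod_{j<k}\frac{\bar R_j}{\alpha+\tau_j\bar R_j}\asymp\alpha^{-k}\prod_{j<k}\bar R_j,$$
because $\sum\tau_j<\infty$. Thus (24) gives $\sigma_k\asymp(a/b)^k$, and (21) gives (ii). The rates in (i) and (ii) are incompatible.

For the last assertion, $z_0\to Au/\|Au\|$ as $r\to0$, so $Q_0=O(r)$. While the iterates remain near $x^*$, (23) gives $\gamma_k\le CQ_0$, and hence $\|x_{k+1}-x^*\|\le CQ_0$. For small $r$ they therefore stay near $x^*$, and (21)–(24) hold from $k=0$ on. In particular, $\lambda_k>0$ and $0<\gamma_k\to0$. By (24), $\zeta$ has nonzero components in the eigenspaces of $a_1$ and $a_2$. □

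### 4.4. Failure of Q-superlinear convergence in the BFGS case

For convergent iterations with full quasi-Newton steps, $B_k\to A$ implies Q-superlinear convergence [3]. This is false for TRS. Consequently, Corollary 4.1 cannot be strengthened to Q-superlinear convergence, and the condition on $B_k$ in Theorem 4.3 cannot be weakened to $B_k\to A$.

**Theorem 4.4.** *Let $f(x)=\frac12x^TAx$ with $A=\operatorname{diag}(1,100)$, let both coordinates of $x_0$ be nonzero, and fix $\mu,\rho,M$. There are arbitrarily small $s>0$ with the following property. Algorithm 2.1 with the update (5) and $B_0=\operatorname{diag}(1,100-s)$ generates an infinite sequence, every first trial step is accepted, $B_k\to A$, and*
$$\limsup_{k\to\infty}\|x_{k+1}\|/\|x_k\|>0.$$

The idea is that a small error in $B_k$ can throw the gradient from one eigenvector to the other. The gradient then has to turn back through directions where the reduction is only linear.

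Put $p_{-1}=(1,0)$, and let $P_k$ be the orthogonal projector onto the line orthogonal to $A^{1/2}p_k$. The inverse form of (5) shows that $E_k=A^{1/2}B_k^{-1}A^{1/2}-I$ satisfies $E_{k+1}=P_kE_kP_k$. Hence $E_k=e_kP_{k-1}$, where
$$e_0=\frac s{100-s},\qquad e_{k+1}=e_k\,\frac{(p_{k-1}^TAp_k)^2}{(p_{k-1}^TAp_{k-1})(p_k^TAp_k)}. \tag{25}$$
In particular, $\|B_k-A\|\le100e_k\le100e_0$. We consider only $s\ge0$ so small that, by (12), all first trial steps are accepted. The iterates then depend continuously on $s$ until a gradient vanishes.

When $p_k$ is not vertical, write $p_k=\pi_k(1,u_k)$. Then
$$B_k=A-b_kww^T,\qquad w=(-u_{k-1},1),\qquad b_k=\frac{e_k}{(1+e_k)(u_{k-1}^2+0.01)}.$$
With $q=u_{k-1}$, $u=u_k$ and $b=b_k$, the identity $g_{k+1}=-\lambda_kp_k+(A-B_k)p_k$ becomes
$$-g_{k+1}/\pi_k=G:=\lambda_k(1,u)+b(q-u)(-q,1). \tag{26}$$

**Lemma 4.1.** *There is a constant $c_0>0$ such that, as $(b,q,u)\to0$,*
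$$b_{k+1}=(1+o(1))b,\qquad \lambda_k=(c_0+o(1))(u-u^*)^2,\qquad u^*=O(b|q|). \tag{27}$$
*For $u\ne0$, put $X_k=q/u$ and $Y_k=b/(100c_0u^2)$. As $u\to0$, uniformly for bounded $(X_k,Y_k)$, we have $g_{k+1}\ne0$ and*
$$r_k:=u_{k+1}/u_k=0.01+Y_k(X_k-1)+o(1). \tag{28}$$
*If $r_k\ne0$, then $X_{k+1}=1/r_k$ and $Y_{k+1}=(1+o(1))Y_k/r_k^2$.*

**Proof.** The estimate for $b_{k+1}$ follows from (25). Let $u^*$ be the slope of the eigenvector for the smaller eigenvalue of $B_k$. The off-diagonal entry of $B_k$ is $bq$, so $u^*=O(b|q|)$.

Use the notation of Lemma 2.1 in an orthonormal eigenbasis of $B_k$, and let $\xi_1<\xi_2$ be the eigenvalues of $T$. Then $v_2^2=(1+o(1))(u-u^*)^2$. By Lemma 2.2, $R_k\to1$ and $t\to0$, so $\xi_2\to100$. The equation $\xi_1^2v_1^2+\xi_2^2v_2^2=1$ gives $\xi_1-1=O(v_2^2)$. Now (7) proves (27) with $c_0=99^2\cdot100.5$.

If $X_k$ and $Y_k$ are bounded, then $u^*=o(u)$, and (26) gives
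$$G/(c_0u^2)=\big(1+o(1),\ u\,[1+100Y_k(X_k-1)+o(1)]\big).$$
We have $B_{k+1}\to A$, and the off-diagonal entry of $B_{k+1}$ is $o(u)$. Also $\lambda_{k+1}\to0$ by (10). Applying $(B_{k+1}+\lambda_{k+1}I)^{-1}$ to $G$ proves (28). The last two formulas follow from the definitions and (27). □

Call $(s^*,k)$ a *reset with interval $J$* if the following conditions hold:

- $J$ is a nondegenerate compact interval with endpoint $s^*$, on which $g_0,\dots,g_k$ do not vanish;
- $e_k>0$ on $J\setminus\{s^*\}$;
- at $s^*$ we have $e_k=0$ and $p_{k-1}^TAp_k\ne0$, and both coordinates of $g_k$ are nonzero.

At $s^*$, for $j\ge k$, we have $B_j=A$ and $g_{j+1}=-\lambda_jp_j$ with $0<\lambda_j<100$. So consecutive steps are not $A$-conjugate, and each iteration multiplies the slope of the gradient by
$$(1+\lambda_j)/(100+\lambda_j)\in[0.01,\,0.51]. \tag{29}$$

**Lemma 4.2.** *Let $(s^*,k)$ be a reset with interval $J$. There is a reset $(s^{**},k')$ with $k'>k$, whose interval lies in the interior of $J$, and at which the slope of $g_{k'}$ exceeds $1$ in modulus.*

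**Proof.** Let $\eta>0$ be small. The constants below do not depend on $\eta$. To *cut* $J$ at a condition means to keep the part of $J$ between $s^*$ and the nearest point where the condition holds. The proof has three stages.

*Stage 1.* Consider the region
$$0<|u_j|\le\eta,\qquad 99\le X_j\le101. \tag{30}$$
If (30) holds and $Y_j\le10^{-6}$, then $0.01-o(1)\le r_j\le0.0101+o(1)$ by (28). For small $\eta$, it follows that (30) holds at $j+1$ and that $Y_{j+1}\ge9000Y_j$.

At $s^*$, (29) gives $u_j\to0$ and $X_j\to100$, while $Y_j=0$. Fix a large $j$ and shorten $J$ so that (30) holds on $J$, with $0<Y_j<10^{-6}$ except at $s^*$. The positivity of $Y_j$ follows from (25).

Increase $j$ until $\max_JY_j\ge10^{-6}$ for the first time, and cut $J$ at $Y_j=10^{-6}$. Take one more step and cut $J$ at $Y_j=5\cdot10^{-4}$. Now (30) holds on $J$, and $0\le Y_j\le5\cdot10^{-4}$. The value $0$ is taken only at $s^*$, and the value $5\cdot10^{-4}$ is taken at the other endpoint $s'$.

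*Stage 2.* Apply Lemma 4.1 three more times. For the first two steps, $X>1$ on all of $J$. So the two ratios $r$ are at least $0.01-o(1)$, and $(X,Y)$ remains bounded. At $s'$, up to errors that vanish with $\eta$, we obtain the following values.

| Step | Ratio $r$ | New $X$ | New $Y$ |
|---|---|---|---|
| 1 | $[0.059,\ 0.06]$ | $[16.6,\ 17]$ | $[0.138,\ 0.144]$ |
| 2 | $[2.16,\ 2.32]$ | $\le0.47$ | $\ge0.025$ |
| 3 | $\le0.01-0.025\cdot0.53<-0.003$ | | |

At $s^*$ the third ratio is positive. Cut $J$ at its zero, and call the new endpoint $s''$. Let $j$ now be the index reached, and put $q=u_{j-1}$, $u=u_j$, $b=b_j$. On $J$ we have
$$0<|q|\le C\eta,\qquad |u|\le C|q|,\qquad b\le Cq^2.$$
Moreover, $u$ vanishes only at $s''$, and $b$ vanishes only at $s^*$.

*Stage 3.* The vector $G$ in (26) does not vanish on $J$. At $s^*$ this holds because $\lambda_j>0$. Elsewhere, $G=0$ would require $u=q$ and $\lambda_j=0$, which contradicts (27). Hence the function
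$$\chi=p_j^TAp_{j+1}/\pi_j^2=(1,u)\,A\,(B_{j+1}+\lambda_{j+1}I)^{-1}G$$
is continuous on $J$.

At $s^*$ we have $\chi>0$. At $s''$ the matrix $B_{j+1}$ is diagonal, and $G_1=\lambda_j-bq^2<0$ because $\lambda_j=O(b^2q^2)$. Thus $\chi<0$ at $s''$. Let $s^{**}$ be the zero of $\chi$ nearest to $s^*$. By (25), $e_{j+2}=0$ at $s^{**}$, and $e_{j+2}>0$ strictly between $s^*$ and $s^{**}$.

It remains to examine $g_{j+2}$ at $s^{**}$. There $u\ne0$ and $p_{j+1}$ is parallel to $(-100u,1)$. The off-diagonal entry of $B_{j+1}$ is $b_{j+1}u$, so $|G_1|\le C|u||G_2|$. Substituting (26) gives $\lambda_j\le Cbq^2$. Then (27) gives $u^2\le Cbq^2$. By (9) and (10),
$$\lambda_{j+1}\le Cu^2\le C\eta^2b_{j+1}.$$
Put $\bar b=b_{j+1}(1+100u^2)$. The vector $g_{j+2}=-\lambda_{j+1}p_{j+1}+(A-B_{j+1})p_{j+1}$ is a nonzero multiple of
$$\big(-u(\bar b-100\lambda_{j+1}),\ \bar b-\lambda_{j+1}\big).$$
For small $\eta$, both coordinates are nonzero, and the first is $O(\eta)$ times the second. Hence $p_{j+1}$ and $p_{j+2}$ are both nearly vertical, so they are not $A$-conjugate. Thus $(s^{**},j+2)$ is the required reset, with a short interval on the side of $s^*$. □

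**Proof of Theorem 4.4.** By Lemma 2.1 and compactness, there is $\delta>0$ such that $t(A,z)\ge2\delta$ whenever the slope of $z$ has modulus in $[0.01,1]$.

The pair $(0,0)$ is a reset with an arbitrarily short interval $J_0$. Apply Lemma 4.2 repeatedly to obtain resets $(s_i,k_i)$ with $k_i\to\infty$ and intervals $J_i\subset\operatorname{int}J_{i-1}$. At $s_i$, (29) provides an index $l_i\ge k_i$ at which the slope of the gradient has modulus in $[0.01,1]$. There $\|g_{l_i+1}\|\ge2\delta\|g_{l_i}\|>0$.

Before constructing the next reset, shorten $J_i$ so that, throughout $J_i$,
$$\|g_{l_i+1}\|\ge\delta\|g_{l_i}\|>0,\qquad e_{k_i}\le1/i.$$
The nested compact intervals have a common point $s>0$. For this $s$ the sequence is infinite, $B_k\to A$, and $\limsup\|g_{k+1}\|/\|g_k\|\ge\delta$. Since $\|g_k\|\asymp\|x_k\|$, the theorem follows. □

## 5. Conclusion remarks

TRS need never take a Newton step in order to converge superlinearly. By (8), the relative size of the new model gradient is paid for by a decrease of the Rayleigh quotient, and the total decrease available is bounded. On quadratics this gives the sharp rate (18). With exact Lipschitz Hessians it gives Q-superlinear convergence to nondegenerate minimizers. With BFGS matrices, under (A1) and (A3), it gives R-superlinear convergence, but in general not Q-superlinear convergence.

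The effect depends on both the radius and the subproblem solver. If the radius (3) is multiplied by a fixed $\theta<1$, then on a quadratic with exact Hessian $\|p_k\|\le\theta\|x_k-x^*\|$, so the convergence is at best linear. If (2) is solved by the dogleg or truncated conjugate gradient method, the boundary is reached at the Cauchy point, and on such a quadratic TRS becomes steepest descent. The inexact steps permitted in [13] therefore do not preserve the rates proved here. Our bounds count iterations with exact subproblem solutions, and they do not assert an advantage in cost over Newton's method.

We have not shown that the exponent $5/3$ in Theorem 4.3 or the bound $O(1/\ln k)$ in Corollary 4.1 is sharp. We also do not know whether the failure in Theorem 4.4 occurs for a set of initial data of positive measure.
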